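# On Reward Transferability from Greedy Experts: An Inverse-Square Law in Dirichlet Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal deterministic expert reveals which action is best, but not by how much, so a whole cone of state-only rewards explains it. We ask how badly a reward in this cone can transfer when the dynamics follow a flat Dirichlet prior and the number of states tends to infinity. Suppose that the expert is observed in $m$ environments. We prove that the worst consistent reward loses, in a new environment, $\Theta(m^{-2})$ times what is lost by always taking the second-best action. The constants are absolute: they do not depend on the true reward, the number of actions or the discount factor. No learning method can guarantee a better order over the consistent rewards. With $k$ actions, even one expert therefore forces every consistent reward to keep a fraction $1-O(1/\log k)$ of the attainable gain, and this order is sharp. The main new tool is an inequality for choices among log-concave alternatives. For diffuse rewards we also find the cases in which a consistent reward can fail to beat the random policy, and determine the worst performance in each.

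*Keywords:* Inverse reinforcement learning, reward transfer, Dirichlet prior, random matrices, log-concavity

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from expert behavior (Ng and Russell, 2000). One reason to learn a reward is that it can be optimized again after the dynamics change. Adversarial IRL pursues this aim by restricting the reward to depend on the state alone (Fu et al., 2018).

Zhang, Zhou and Zhou (2024) examined this restriction in large state spaces. They placed a flat Dirichlet prior on the transition matrix $\mathbf P$ and showed that $\mathbf P-I$ has one zero singular value, with all others near $1$. They interpreted this rank property as a condition for transfer.

Their argument starts from a recovered reward whose Q-function differs from the true one by a function of the state. An entropy-regularized policy determines that much. The greedy policy, which they use when discussing disentangled rewards, supplies only inequalities. This leads to the question of the present paper: **under the same prior, how much can be lost by transferring a reward that reproduces a greedy expert exactly?**

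Theorem 1 answers this up to absolute constants, for every true reward, every number $k$ of actions and every number $m$ of source environments. The worst loss is of order $m^{-2}$, in units of the loss from always taking the second-best action. One factor $1/m$ is the fraction of states at which the transferred policy errs. The other is the size of a typical error. Neither factor deteriorates as $k$ grows.

Theorem 2 compares the transferred policy with uniformly random play, for diffuse rewards. With one expert and two actions, the worst consistent reward achieves $-0.464\ldots$ times the optimal gain. With three actions the figure is about $-0.13$, and with four or more it is positive.

Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the inverse-square law, Section 5 gives the exact values, and Section 6 concludes. The random matrix arguments are in the appendix.

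## 2 Related Work

For regularized experts, Cao et al. (2021) and Rolland et al. (2022) give rank conditions for identifiability. Schlaginhaufen and Kamgarpour (2024) obtain transfer bounds through principal angles, and remark that comparable guarantees appear difficult without regularization. Villin et al. (2026) select the source dynamics actively.

For optimal experts, Amin et al. (2017) study tasks chosen by the learner or by an adversary. Metelli et al. (2021) estimate the set of feasible rewards, and Lazzati and Metelli (2025) propose transferring a centroid of that set.

After linearization, our problem concerns the worst hypothesis consistent with $mn$ choices in dimension $n$. A Vapnik–Chervonenkis bound gives error probability $O(\log(mk)/m)$, which says nothing about a single expert. For two alternatives and log-concave data, Balcan and Long (2013) remove the logarithm. Engel and Van den Broeck (1993) study the worst consistent perceptron by the replica method. For Gaussian data, Zhou et al. (2022) prove uniform bounds of the kind in our Proposition 1. The threshold in Section 5 belongs to the family studied by Amelunxen et al. (2014), Candès and Sur (2020) and Han and Ren (2022).

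Three of our techniques are borrowed. The replacement argument follows Montanari and Saeed (2022). The passage from approximate to exact feasibility uses Kashin representations (Lyubarskii and Vershynin, 2010), and Koehler and Sohn (2026) have a related step. Moving in a fixed direction to find a distant feasible point follows Montanari et al. (2024).

The contribution here is a two-sided law for transfer regret that holds reward by reward, is uniform in the number of actions, and applies already to one expert. Its upper bound rests on Lemma 1, which we have not found in the literature.

## 3 Backgrounds and Notation

### 3.1 Markov Decision Process

There are $n$ states, $k\ge2$ actions and a discount factor $\gamma\in(0,1)$. A random environment has transition probabilities

$$P(j\mid s,a)=\frac{x_{saj}}{\sum_l x_{sal}}.$$

The $x_{saj}$ are i.i.d., with a log-concave density on $[0,\infty)$, mean $1$ and variance $\tau^2$. The exponential law gives the flat Dirichlet prior. Every symmetric Dirichlet prior with parameter at least $1$ is included.

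For a reward $r\in\mathbb R^n$, let $J_r(\pi)$ be the discounted return from a uniform initial state. Let $\pi_r$ and $\pi_r^{(2)}$ choose the action with the largest and the second-largest optimal Q-value, breaking ties by index. Let $\pi_{\rm unif}$ choose uniformly.

We let $n\to\infty$ with $k$, $m$ and the law of $x$ fixed. The true reward $r$ is deterministic and nonconstant. Both $r$ and $\gamma$ may depend arbitrarily on $n$.

### 3.2 Inverse Reinforcement Learning with Greedy Experts

The learner sees $m$ independent source environments and the policy $\pi_r$ in each.

**Definition 1.** A nonconstant reward $r'\in\mathbb R^n$ is *consistent* if every observed action is optimal for $r'$. It is *strictly consistent* if every observed action is uniquely optimal.

The target environment is a further independent draw. A *planner* maps the target environment to a stationary, possibly randomized, policy. Once the source data are fixed, every learning method is a planner. Define

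$$\operatorname{Reg}_r(\pi)=\frac{\mathbb E[J_r(\pi_r)-J_r(\pi)]}{\mathbb E[J_r(\pi_r)-J_r(\pi_r^{(2)})]},\qquad
\operatorname{Gain}_r(\pi)=\frac{\mathbb E[J_r(\pi)-J_r(\pi_{\rm unif})]}{\mathbb E[J_r(\pi_r)-J_r(\pi_{\rm unif})]}.$$

All policies and returns here refer to the target, and the expectations are over the target only.

### 3.3 Notation and Standard Tools

An event holds *with high probability* (w.h.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$. Positive constants $c,C$ are absolute. Constants $c_*,C_*$ may depend on the fixed parameters.

Let $\Pi$ be the orthogonal projection onto $\mathcal H=\mathbf 1^\perp$. Shifting or positively scaling a reward changes nothing above, so we replace $r$ by $u=\Pi r/\|\Pi r\|$. The reward is *diffuse* if $\|u\|_\infty\to0$.

Index the $mn$ pairs of a source environment and a state by $i$. Let $\xi_i\in\mathbb R^{k\times n}$ have entries $(x_{saj}-1)/\tau$, and stack these blocks into $\xi$. Each moment of $\xi_i v$ is bounded uniformly over unit vectors $v$, which gives the uniform integrability used below.

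For $y\in\mathbb R^k$, let $a(y)$ be the index of its largest coordinate, and put

$$\mathcal C_a=\{y\in\mathbb R^k:y_a\ge y_j\text{ for all }j\}.$$

For a random $Y\in\mathbb R^k$, let $G(Y)$ be the expected difference between its two largest coordinates. The letters $g,h$ denote independent standard Gaussian vectors. We use three known facts.

**(F1)** W.h.p. $\|\xi\|\le C_*\sqrt n$ (Bloemendal et al., 2014, Theorem 2.10). Bounding by the Frobenius norm off this event gives $\mathbb E\|\xi\|^2\le C_*n$.

**(F2)** Products and marginals of log-concave functions are log-concave. Linear images and weak limits of log-concave laws are log-concave, and such a law has a log-concave density if its covariance is nonsingular (Prékopa, 1973; Borell, 1975). For a log-concave density $f$ on $\mathbb R$ with distribution function $\Lambda$, the ratio $f/\Lambda$ is nonincreasing and the hazard rate $f/(1-\Lambda)$ is nondecreasing. Consequently

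$$f(x)\ge\min\{\Lambda(x),1-\Lambda(x)\}\sup f,\qquad \int_x^\infty(1-\Lambda)\le\frac{(1-\Lambda(x))^2}{f(x)}.\tag{1}$$

**(F3)** Let $\Gamma$ be a standard Gaussian matrix, $W,S$ compact sets and $\psi$ a continuous function. Put

$$\Phi=\min_{w\in W}\max_{y\in S}\{\langle y,\Gamma w\rangle+\psi(y)\},\qquad
\Phi'=\min_{w\in W}\max_{y\in S}\{\|w\|\langle g,y\rangle+\|y\|\langle h,w\rangle+\psi(y)\}.$$

Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. If $W,S$ are convex and $\psi$ is concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$ (Gordon, 1988; Thrampoulidis et al., 2015).

## 4 Transfer Regret under the Uninformative Prior

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $k\ge2$, every $m\ge1$ and every sequence of true rewards and discount factors, the following hold w.h.p. over the source environments.*

1. *Every consistent reward $r'$ satisfies $\operatorname{Reg}_r(\pi_{r'})\le C/m^2$.*
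2. *There is a strictly consistent reward $r'$ such that every planner $\pi$ satisfies*
$$\max\{\operatorname{Reg}_r(\pi),\operatorname{Reg}_{r'}(\pi)\}\ge c/m^2.$$
*In particular, $\operatorname{Reg}_r(\pi_{r'})\ge c/m^2$.*

In statement 2, the reward $r'$ depends on the source environments and produces the same data as $r$. Thus no method can guarantee a better order against all rewards that explain its data.

### 4.1 Choices among Log-Concave Alternatives

The first lemma says that a rule which seldom chooses wrongly makes only small mistakes, however many alternatives there are.

**Lemma 1.** *Let $(Y_j,Z_j)$, $j\le k$, be i.i.d. with a log-concave density on $\mathbb R^2$, and suppose that $p=\mathbb P(a(Y)\ne a(Z))<1$. Then*

$$U=\max_{j\ne a(Y)}Z_j-Z_{a(Y)}$$

*has a log-concave density $\varphi$ with $\varphi(0)\ge\frac{1-p}{4}\sup\varphi$. Moreover,*

$$\mathbb E\big[Z_{a(Z)}-Z_{a(Y)}\big]\le\frac{8p^2}{(1-p)^3}\,G(Z).\tag{2}$$

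*Proof.* Let $f$ and $\Lambda$ be the joint density and distribution function of $(Y_1,Z_1)$. By (F2), the function

$$\rho(\alpha,\beta)=k(k-1)\iint f(y+\beta,z)\,f(y,z+\alpha)\,\Lambda(y+\beta,z+\alpha)^{k-2}\,dy\,dz$$

is log-concave. It is the intensity of the points $(Z_j-Z_i,\,Y_i-Y_j)$, taken over ordered pairs $i\ne j$ such that $Y_l<Y_i$ and $Z_l<Z_j$ for all $l\notin\{i,j\}$.

Exactly one such pair has $\beta>0$: the index $i$ is $a(Y)$, and $j$ has the largest $Z$-value among the rest. Hence $\varphi(\alpha)=\int_0^\infty\rho(\alpha,\beta)\,d\beta$ is a log-concave density of $U$. The quadrants $\{\alpha>0,\beta>0\}$ and $\{\alpha<0,\beta>0\}$ therefore have masses $p$ and $1-p$. Likewise, exactly one pair has $\alpha>0$, so that half-plane has mass $1$.

A translation of the variables shows that $\rho(-\alpha,-\beta)$ is the displayed integral with $\Lambda(y,z)$ in place of $\Lambda(y+\beta,z+\alpha)$. Thus

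$$\rho(-\alpha,-\beta)\le\rho(\alpha,\beta)\qquad(\alpha,\beta\ge0).\tag{3}$$

In particular, the negative quadrant has mass at most $p$. The log-concave marginal $\bar\varphi(\alpha)=\int_{\mathbb R}\rho(\alpha,\beta)\,d\beta$ thus has mass $1$ to the right of zero, and mass in $[1-p,1]$ to the left. By (3) at $\alpha=0$ and then (1),

$$\varphi(0)\ge\tfrac12\bar\varphi(0)\ge\tfrac{1-p}{4}\sup\bar\varphi\ge\tfrac{1-p}{4}\sup\varphi.$$

On $\{U<0\}$, which has probability $1-p$, the variable $-U$ is the gap between the two largest $Z$-values. Therefore

$$G(Z)\ge\mathbb EU_-\ge\frac{(1-p)^2}{2\sup\varphi}.$$

It follows that $\varphi(0)\ge(1-p)^3/(8G(Z))$. Finally, $Z_{a(Z)}-Z_{a(Y)}=U_+$, and (1) gives $\mathbb EU_+\le p^2/\varphi(0)$. ∎

**Lemma 2.** *Let $Z$ have i.i.d. coordinates with a log-concave density, and put $G=G(Z)$. If $Y=Z+\omega g$ with $0<\omega\le G/2$, then*

$$\mathbb E\operatorname{dist}^2(Y,\mathcal C_{a(Z)})\le \frac{C\omega^3}{G},\qquad G(Y)\le CG,\qquad
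\mathbb E[\max Y+\max Z-\max(Y+Z)]\ge \frac{c\,\omega^2}{G}.$$

*Proof.* Let $f,\Lambda$ describe the law of $Z_1$. Let $a,a'$ index the two largest coordinates of $Z$, and put $D=Z_a-Z_{a'}$. On $[0,\infty)$, the density of $D$ is

$$d(x)=k(k-1)\int f(z)f(z+x)\Lambda(\min\{z,z+x\})^{k-2}\,dz.$$

This formula defines an even log-concave function, so $d\le d(0)$. Together with (1), this gives $1/(2G)\le d(0)\le1/G$. Since the hazard rate is nondecreasing,

$$d(x)\ge d(0)\,\mathbb P(D>x)\ge d(0)/2\ge1/(4G)\qquad(0\le x\le G/2).\tag{4}$$

The points $Z_a-Z_j$, $j\ne a$, have intensity

$$\nu(x)=k(k-1)\int f(z)f(z-x)\Lambda(z)^{k-2}\,dz$$

on $x>0$. This formula is log-concave on all of $\mathbb R$, and $\nu(-x)=d(x)$ for $x\ge0$. By (4), $\nu(0)\le2\nu(-G/2)$. Concavity of $\log\nu$ now gives $\nu(x)\le4^{x/G}/G$ for $x\ge0$.

Put $X=\max Y-Y_a$. Summing over the competitors of $a$,

$$\mathbb EX^2\le\int_0^\infty\nu(x)\,\mathbb E(\sqrt2\,\omega g_1-x)_+^2\,dx\le C\omega^3/G.$$

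The first claim follows because $\operatorname{dist}(Y,\mathcal C_a)\le X$. The second follows because the top gap of $Y$ is at most $X+D+\omega|g_a-g_{a'}|$.

For the third, considering $j=a$ and $j\ne a$ separately gives

$$\min_j\{(\max Y-Y_j)+(\max Z-Z_j)\}\ge\min\{X,D\}.$$

The right side is at least $\omega/2$ when $D\in[\omega/2,\omega]$ and $g_{a'}-g_a\ge2$. By (4), this event has probability at least $c\,\omega/G$. ∎

### 4.2 From Consistent Rewards to Limit Pairs

A high-probability statement that fails does so along a subsequence. We may therefore assume that $\xi_1u$ converges in law to a vector $Z$. Its coordinates are i.i.d., log-concave, centered and of variance $1$. For $v\in\mathcal H$, define the normalized target return

$$R_v(\pi)=\frac{n(1-\gamma)}{\gamma\tau}J_v(\pi).$$

**Lemma 3.** *Let $v=v_n\in\mathcal H$ be deterministic and bounded in norm. Suppose that $(\xi_1v,\xi_1u)\Rightarrow(Y,Z)$ with $\operatorname{Var}Y_1>0$. Then*

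$$\mathbb ER_u(\pi_v)\to\mathbb EZ_{a(Y)},\qquad \mathbb ER_u(\pi_{\rm unif})\to0,$$

$$\mathbb ER_v(\pi_v)\to\mathbb E\max Y,\qquad \mathbb ER_v(\pi_v^{(2)})\to\mathbb E\max Y-G(Y).$$

*Uniformly over planners, $\mathbb E[R_u(\pi)+R_v(\pi)]\le\mathbb E\max(Y+Z)+o(1)$.*

Consider a family of deterministic, uniformly bounded sets $A_n(\eta)\subset\mathcal H$, $0<\eta<1$. A *limit pair* of the family is a weak limit $(Y,Z)$ of $(\xi_1v,\xi_1u)$ along a sequence with $v\in A_n(\eta)$, $n\to\infty$ and $\eta\to0$. Its coordinate pairs are i.i.d. and log-concave.

By tightness and Lemma 3, a bound on regret or gain that holds for all limit pairs also holds uniformly on $A_n(\eta)$, with any prescribed slack, once $\eta$ is small and $n$ is large. Otherwise a sequence of violations would have a violating limit pair.

**Proposition 1.** *There is a family of sets of unit vectors such that, for each $\eta$, w.h.p. $A_n(\eta)$ contains every consistent unit vector of $\mathcal H$. Each limit pair has the form $Y=Y^0+\sigma g$, where $\sigma\ge0$, $g$ is independent of $(Y^0,Z)$, and*

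$$m\,\mathbb E\operatorname{dist}^2(Y,\mathcal C_{a(Z)})\le\sigma^2.\tag{5}$$

*If the reward is diffuse, then $Y^0=tZ+L$, where $L$ has i.i.d. centered coordinates and is independent of $Z$.*

**Proposition 2.** *Let $t\ne0$, $\lambda\ge0$ and $\sigma>0$ satisfy*

$$m\,\mathbb E\operatorname{dist}^2\big(tZ+\sqrt{\lambda^2+\sigma^2}\,g,\ \mathcal C_{a(Z)}\big)<\sigma^2.\tag{6}$$

*There is a family such that, for each $\eta$, w.h.p. $A_n(\eta)$ contains a strictly consistent reward. Each limit pair has the form $(tZ+\omega g,Z)$ with $\lambda^2\le\omega^2\le\lambda^2+\sigma^2$.*

These three statements are proved in the appendix.

### 4.3 Proof of Theorem 1

*Statement 1.* Take a limit pair from Proposition 1. Write $a=a(Z)$ and $p=\mathbb P(a(Y)\ne a)$. By Lemma 3, it suffices to show that $\mathbb E[Z_a-Z_{a(Y)}]\le CG(Z)/m^2$.

If $\sigma=0$, then (5) gives $p=0$. Suppose that $\sigma>0$, so that $(Y_1,Z_1)$ has a density. Put $U'=\max_{j\ne a}Y_j-Y_a$. Since $\operatorname{dist}(Y,\mathcal C_a)\ge U'_+/\sqrt2$, we have

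$$\mathbb E(U'_+)^2\le2\sigma^2/m.\tag{7}$$

Write $U'=U_0-\sigma g_a$, where $g_a$ is standard Gaussian and independent of $U_0$. Jensen's inequality and (7) give $\mathbb E(U_0)_+^2\le2\sigma^2$, so $\mathbb P(U_0\le2\sigma)\ge1/2$. Hence

$$1-p=\mathbb P(U'<0)\ge\tfrac12\mathbb P(g_1>2)=:c_0.$$

Let $\varphi$ be the density of $U'$, and put $S=\sup\varphi$. Lemma 1, with $Y$ and $Z$ exchanged, gives $\varphi(0)\ge c_0S/4$. Because $\varphi$ is a mixture of Gaussian densities of variance $\sigma^2$, Cauchy–Schwarz gives

$$\varphi(0)^2\le e^{x^2/\sigma^2}\varphi(x)\varphi(-x).$$

Thus $\varphi\ge cS$ on $[0,\sigma]$. Inserting this in (7) yields $S\sigma\le C/m$. Using (7) again,

$$p\le\mathbb P(0<U'<\sigma)+\mathbb P(U'\ge\sigma)\le S\sigma+2/m\le C/m.$$

Inequality (2), with $1-p\ge c_0$, completes the proof.

*Statement 2.* Put $G=G(Z)$, $t=1$ and $\lambda=\sigma=c_1G/m$. By Lemma 2, a small absolute $c_1$ ensures both $\sqrt2\lambda\le G/2$ and (6). Proposition 2 then supplies strictly consistent rewards $v$, with limit pairs $Y=Z+\omega g$ and $\lambda\le\omega\le\sqrt2\lambda$.

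Along a sequence converging to such a pair, Lemmas 3 and 2 give, uniformly over planners,

$$(G+o(1))\operatorname{Reg}_u(\pi)+(G(Y)+o(1))\operatorname{Reg}_v(\pi)\ge c\,\omega^2/G-o(1).$$

Since $G(Y)\le CG$ and $\omega\ge c_1G/m$, one of the two regrets is at least $c/m^2$. ∎

## 5 Reward Transferability Compared with Random Play

Let $\operatorname{Gain}_{\min}$ be the infimum of $\operatorname{Gain}_r(\pi_{r'})$ over consistent rewards $r'$.

### 5.1 Dependence on the Number of Actions

**Corollary 1.** *For every true reward, w.h.p.*

$$1-\operatorname{Gain}_{\min}\le\frac{C}{m^2\log k}.$$

*This order is attained by every diffuse reward. Under the flat Dirichlet prior it is also attained by a single goal state, $r=e_1$, whereas for a single trap state, $r=-e_1$, the order is $1/(m^2k)$.*

*Proof.* Let $\mu_j$ and $G_j$ be the expected maximum and top gap of $j$ independent copies of $Z_1$. By Theorem 1 and Lemma 3, $1-\operatorname{Gain}_{\min}$ lies between absolute multiples of $G_k/(m^2\mu_k)$.

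Deleting one of $j$ points at random shows that $\mu_j-\mu_{j-1}=G_j/j$. Also, $G_j$ is the expectation of $z\mapsto\mathbb E[Z_1-z\mid Z_1>z]$ at the second-largest point. This function is nonincreasing by (F2), so $G_j$ is nonincreasing in $j$. Since $\mu_1=0$,

$$\mu_k\ge G_k\sum_{j=2}^k\frac1j,$$

which proves the upper bound.

For a diffuse reward, $Z$ is Gaussian, and the standard estimates are $\mu_k\asymp\sqrt{\log k}$ and $G_k\asymp1/\sqrt{\log k}$. For a goal, $Z_1+1$ is exponential, so $G_k=1$ and $\mu_k=\sum_{j=2}^k1/j$. For a trap, $1-Z_1$ is exponential, so $G_k=1/(k-1)$ and $\mu_k=1-1/k$. ∎

### 5.2 Can a Consistent Reward Do Worse than Random Play?

Let $Z$ be standard Gaussian, and define

$$\Delta(t)=\mathbb E\operatorname{dist}^2(tZ+g,\mathcal C_{a(Z)}).$$

This function is positive and convex. Almost surely $Z$ is interior to $\mathcal C_{a(Z)}$ and $-Z$ is outside it. Hence $\Delta$ tends to $0$ at $+\infty$ and to $\infty$ at $-\infty$. It is therefore strictly decreasing, and $m\Delta(t_0)=1$ has a unique solution $t_0$.

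**Theorem 2.** *Suppose that the true reward is diffuse.*

1. *If $(k,m)$ is $(2,1)$, $(3,1)$ or $(2,2)$, then for each $\eta>0$, w.h.p.*
$$\Big|\operatorname{Gain}_{\min}-\frac{t_0}{\sqrt{1+t_0^2}}\Big|\le\eta.$$
*The limit is negative in the first two cases and zero in the third.*
2. *In every other case there is $c_*>0$ such that $\operatorname{Gain}_{\min}\ge c_*$ w.h.p.*

*Proof.* We first find the sign of $t_0$. The number $\delta_k=\Delta(0)$ is nondecreasing in $k$, since further actions add constraints. It is the statistical dimension $\sum_j j\,v_j$ of the polar cone of $\mathcal C_1$, where the $v_j$ are its intrinsic volumes (Amelunxen et al., 2014). This cone is generated by $k-1$ vectors at mutual angle $\pi/3$.

- For $k=2$ it is a ray, so $\delta_2=1/2$.
- For $k=3$ we have $v_1=1/2$ and $v_2=1/6$, so $\delta_3=5/6$.
- For $k=4$ we have $v_2=3(\pi/3)/(4\pi)=1/4$ and $v_1+v_3=1/2$, so $\delta_4=1+2v_3>1$.

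The sign of $t_0$ is that of $m\delta_k-1$. Thus $t_0\le0$ exactly in the three listed cases, with equality only for $(2,2)$.

For the lower bounds, take a limit pair $Y=tZ+L+\sigma g$ from Proposition 1. Its gain is $\mathbb EZ_{a(Y)}/\mu_k$. If $\sigma=0$, the gain is $1$ by (5). Otherwise, Jensen's inequality in $L$ and (5) give $m\Delta(t/\sigma)\le1$, so $t\ge\sigma t_0$.

Let $\Lambda$ be the distribution function of $Y_1$. Then

$$\mathbb EZ_{a(Y)}=k\,\mathbb E[Z_1\Lambda(Y_1)^{k-1}].$$

This vanishes for $t=0$. It is positive for $t>0$, because $\mathbb E[\Lambda(Y_1)^{k-1}\mid Z_1]$ is then strictly increasing. So when $t_0>0$, no limit pair has gain at most zero, and statement 2 follows by tightness.

If $t<0$, then $0<t/t_0\le\sigma$. We can therefore realize $Y$ as $(t/t_0)X$ plus noise independent of $(X,Z)$, where $X=t_0Z+h$. Since $\mathbb E[Z\mid X]=t_0X/(1+t_0^2)$ and $t_0<0$,

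$$\mathbb EZ_{a(Y)}=\frac{t_0}{1+t_0^2}\,\mathbb EX_{a(Y)}\ge\frac{t_0}{1+t_0^2}\,\mathbb E\max X=\frac{\mu_kt_0}{\sqrt{1+t_0^2}}.$$

For the upper bound, note that the pair $(tZ+\omega g,Z)$ has gain $t/\sqrt{t^2+\omega^2}$. If $t_0<0$, apply Proposition 2 with $t\in(t_0,0)$, $\lambda=0$ and $\sigma=1$. The gain is at most $t/\sqrt{1+t^2}$, and we let $t\downarrow t_0$.

If $t_0=0$, convexity gives $m\Delta(t)\le1-\kappa t$ on $[0,1]$, where $\kappa=1-m\Delta(1)>0$. Apply Proposition 2 with $\lambda^2=\kappa t/2$ and $\sigma^2=1-\lambda^2$. The gain is at most $t/\lambda$, which tends to zero with $t$. ∎

**Remark 1.** For $k=2$, we have $\Delta(t)=\mathbb E(g_1-t|Z_1|)_+^2$. Integration in polar coordinates shows that the limit for one expert is $-\sin\theta=-0.464\ldots$, where $\theta\in(0,\pi/4)$ solves

$$2\theta+\sin2\theta=\pi\cos2\theta.$$

For $k=3$, numerical evaluation of $\Delta$ gives about $-0.13$.

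**Remark 2.** All transition probabilities are positive, so $\operatorname{rank}(\mathbf P-I)=n-1$ for every policy and every $k$. For greedy experts, this rank condition therefore does not separate the two cases of Theorem 2.

## 6 Conclusion

Under the Dirichlet prior, greedy experts in $m$ environments determine a state-only reward up to a transfer loss of order $m^{-2}$ times the cost of second-best play. Every consistent reward meets this bound, and no method improves its order in the worst case over consistent rewards.

Two directions remain open. First, the exact worst-case value is unknown outside the three cases of Theorem 2, and our proofs keep $k$ and $m$ fixed as $n$ grows. Second, priors with obstacles, or with Dirichlet parameter below $1$, fall outside our model and would require a further argument.

## Appendix A. Proofs

### A.1 Linearization

In each environment put $B=(n/\tau)P\Pi$, where $P$ is the $nk\times n$ transition matrix. Let $V_v$ be the optimal value function for $v\in\mathcal H$. Stack the vectors $BV_v$ into $F(v)$. The optimal actions at index $i$ are the maximizers of $F(v)_i\in\mathbb R^k$, and $F(0)=0$. We use the same notation for the target.

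**Lemma 4.** *W.h.p., for all $v,v'\in\mathcal H$ and all stationary policies $\pi$,*

$$\|F(v)-F(v')-\xi(v-v')\|\le C_*n^{1/6}\|v-v'\|,\tag{8}$$

$$\Big|R_v(\pi)-\frac1n\sum_{s,a}\pi(a\mid s)(\xi_sv)_a\Big|\le C_*n^{-1/3}\|v\|.\tag{9}$$

*Proof.* Work in one environment. We have $B=\operatorname{diag}(1/\bar x_{sa})\,\xi\Pi$, where the $\bar x_{sa}$ are row means. These are all within $n^{-1/3}$ of $1$ w.h.p. By (F1), $\|B-\xi\Pi\|\le C_*n^{1/6}$ and $\|B\|\le C_*\sqrt n$.

The Bellman equation gives

$$\Pi V_v=v+\frac{\gamma\tau}{n}\,\Pi\max_a(BV_v)(\cdot,a).$$

The statewise maximum is $1$-Lipschitz in Euclidean norm. Subtracting two such equations yields

$$\|\Pi(V_v-V_{v'})-(v-v')\|\le C_*n^{-1/2}\|v-v'\|,$$

which implies (8).

The same argument for the value function $V^\pi$ of a fixed policy gives $\|BV^\pi-\xi v\|\le C_*n^{1/6}\|v\|$. Averaging its Bellman equation over states gives $R_v(\pi)=n^{-1}\sum_{s,a}\pi(a\mid s)(BV^\pi)(s,a)$. Cauchy–Schwarz proves (9). ∎

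**Proof of Lemma 3.** Fix $\rho>0$. By (8), w.h.p. at most $C_*n^{1/3}/\rho^2$ states have $\|F(v)_s-\xi_sv\|_\infty\ge\rho$. The number of states at which two coordinates of $\xi_sv$ are within $2\rho$ is binomial. Its success probability tends to zero as $n\to\infty$ and then $\rho\to0$, because $Y$ has no ties.

Hence, for every $\eta>0$, w.h.p. the vectors $F(v)_s$ and $\xi_sv$ rank the actions identically at all but $\eta n$ states. By (F1), the exceptional states contribute at most $C_*\sqrt\eta$ to the average in (9), for either reward $u$ or $v$.

Always $|R_v(\pi)|\le n\|v\|/\tau$, since the expected reward at time zero vanishes. The exceptional events are thus negligible in expectation. Taking expectations in (9) proves the four limits. Applying (9) to $u+v$ proves the last assertion. ∎

Put $a_i=a(\xi_iu)$. The same argument in the sources shows that, for every $\eta>0$,

$$\text{w.h.p. the expert's action differs from }a_i\text{ at no more than }\eta n\text{ indices.}\tag{10}$$

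### A.2 Gaussian Replacement

**Lemma 5.** *Let $\zeta$ be a row of $\xi$. If $b,w$ are bounded in norm, $\|w\|_\infty\to0$ and $\langle b,w\rangle\to0$, then*

$$\mathbb Ee^{\mathrm i\langle\zeta,b+w\rangle}-e^{-\|w\|^2/2}\,\mathbb Ee^{\mathrm i\langle\zeta,b\rangle}\to0.$$

*Proof.* The characteristic function $\chi$ of an entry satisfies $\chi'(t)+t\chi(t)=O(t^2)$ on bounded intervals. Differentiating in $w_j$ therefore gives

$$\chi(b_j+w_j)e^{b_jw_j+w_j^2/2}=\chi(b_j)+O\big(|w_j|(b_j^2+w_j^2)\big).$$

The errors sum to $O(\|w\|_\infty)$. Multiply over $j$ and use $|\chi|\le1$. ∎

Call $w$ *$\varepsilon$-spread for $b$* if $\|w\|_\infty$, $|\langle w,u\rangle|$ and $|\langle w,b\rangle|$ are all at most $\varepsilon$.

Fix $\ell\in\{1,2\}$ and nonempty closed sets $K_1,\dots,K_k\subset\mathbb R^k$. Let $b$ and a nonempty compact set $W$ be deterministic and lie in a ball of fixed radius. With $\Gamma$ an independent standard Gaussian matrix, put

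$$M=\min_{w\in W}\frac1n\sum_i\operatorname{dist}^\ell(\xi_ib+\xi_iw,K_{a_i}),\qquad
M^\Gamma=\min_{w\in W}\frac1n\sum_i\operatorname{dist}^\ell(\xi_ib+\Gamma_iw,K_{a_i}).$$

**Lemma 6.** *For each $\eta>0$ there is $\varepsilon>0$ such that, if every $w\in W$ is $\varepsilon$-spread for $b$, then $|M-\mathbb EM^\Gamma|\le\eta$ w.h.p. The probability bound is uniform in $b$ and $W$.*

*Proof.* Write $f_i(w)$ for the summands of $M$. Adding the $i$th summand increases the unnormalized minimum by an amount between $0$ and $f_i(\hat w)$, where $\hat w$ minimizes the remaining sum. Since $\hat w$ is independent of $\xi_i$, every moment of this increase is bounded. The Doob martingale of $nM$ thus has increments with bounded moments. Burkholder's inequality gives $\|M-\mathbb EM\|_{L^q}=O(n^{-1/2})$ for each $q$.

It remains to show that $\mathbb EM-\mathbb EM^\Gamma\to0$ whenever $\varepsilon=\varepsilon_n\to0$. Replace $W$ by a $\rho$-net $W'\subset W$ of size at most $(C_*/\rho)^n$. By (F1), this changes both expectations by $O(\rho)$. Next replace the minimum by

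$$-\frac1{\theta n}\log\sum_{w\in W'}e^{-\theta\sum_if_i(w)},$$

at a cost of at most $\theta^{-1}\log(C_*/\rho)$.

Now exchange the $mn$ summands for their Gaussian versions one at a time. One exchange changes the expectation by $(\theta n)^{-1}\mathbb E[\log T-\log T^\Gamma]$. Here $T=\int e^{-\theta f_i}\,d\nu$, the variable $T^\Gamma$ is its Gaussian version, and $\nu$ is the Gibbs measure of the other summands. As $\nu$ is independent of $(\xi_i,\Gamma_i)$, it suffices to show that $\mathbb E\log T-\mathbb E\log T^\Gamma\to0$ uniformly over deterministic $\nu$.

By Jensen's inequality, $0\le-\log T\le\theta\int f_i\,d\nu$. So $\log T$ is bounded in $L^2$, as is $\log T^\Gamma$. Replacing $\log x$ by $\log\max\{x,\kappa\}$ therefore costs $O(1/|\log\kappa|)$. Polynomial approximation on $[0,1]$ reduces the task to comparing the moments

$$\mathbb ET^j=\int\mathbb E\prod_{l\le j}e^{-\theta f_i(w_l)}\,d\nu^{\otimes j}.$$

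For any sequence of tuples in $W$, Lemma 5 shows that $(\xi_iu,\xi_ib,(\xi_iw_l)_l)$ and $(\xi_iu,\xi_ib,(\Gamma_iw_l)_l)$ have the same limit along every subsequence on which either converges. The integrand is bounded, and continuous except at ties of $Z$, which have probability zero. The moments therefore agree asymptotically, uniformly in $\nu$. Finally let $\theta\to\infty$ and $\rho\to0$. ∎

### A.3 Proof of Proposition 1

Let $A_n(\eta)$ consist of the unit vectors $v=b+w\in\mathcal H$ for which $\|b\|,\|w\|\le1$, the vector $w$ is $\eta$-spread for $b$, and

$$\big(m\,\mathbb E\operatorname{dist}^2(\xi_1b+\sigma g,\mathcal C_{a_1})\big)^{1/2}\le\sigma+\eta,\qquad\sigma=\|w\|.\tag{11}$$

Lemma 5 and uniform integrability give the stated form of the limit pairs, including (5). If $u$ is diffuse, write $b=tu+b'$ with $b'\perp u$. Lemma 5, with $u$ as the spread vector, shows that $\xi_1u$ and $\xi_1b'$ are asymptotically independent.

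It remains to exclude consistent unit vectors outside $A_n(\eta)$. Put

$$\mathcal L(v)=\frac1n\sum_i\operatorname{dist}(\xi_iv,\mathcal C_{a_i}).$$

W.h.p. this function is $C_*$-Lipschitz. By (8), (10) and (F1), for every $\kappa>0$, w.h.p. all consistent unit vectors satisfy $\mathcal L(v)<\kappa$.

*Step 1: a Gaussian lower bound.* Suppose that $\|b\|,\sigma\le1$ violate the inequality in (11), and that $W$ lies in the sphere of radius $\sigma$. Take $\ell=1$ and $K_a=\mathcal C_a$.

The distance from $z$ to a closed convex cone is the maximum of $\langle y,z\rangle$ over $y$ in the polar cone with $\|y\|\le1$. Apply (F3) to this representation of $nM^\Gamma$, conditionally on $\xi$. The comparison value satisfies

$$\Phi'\ge\max_y\{\langle y,\xi b+\sigma g\rangle-\sigma\|h\|\|y\|\}.$$

Let $z_i$ be the projection of $\xi_ib+\sigma g_i$ onto the polar cone of $\mathcal C_{a_i}$. For a truncation level $Q$, choose $y_i=z_i\mathbb I\{\|z_i\|\le Q\}/Q$. With $\Sigma=\sum_i\|z_i\|^2\mathbb I\{\|z_i\|\le Q\}$, this gives

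$$\Phi'\ge\sqrt\Sigma\,\big(\sqrt\Sigma-\sigma\|h\|\big)/Q.$$

Fourth moments are bounded. So for large $Q=Q(\eta)$, Chebyshev's inequality gives $\sqrt\Sigma\ge\sigma\|h\|+\eta\sqrt n/2$ with probability tending to one, uniformly in $b$ and $\sigma$. Hence $\mathbb EM^\Gamma\ge3\kappa$ for large $n$, where $\kappa=\eta^2/(18Q)$.

*Step 2: decomposing a reward.* Fix $\varepsilon\le\eta/2$. For a unit vector $v$, let

$$I=\{j:\max(|v_j|,|u_j|)>\varepsilon^2\},\qquad |I|\le2\varepsilon^{-4}.$$

Let $v',u'$ be $v,u$ with the coordinates in $I$ set to zero. If $\|u'\|\le\varepsilon$, put $w=v'$. Otherwise let $w$ be the projection of $v'$ onto the orthogonal complement of $u'$.

In both cases $b=v-w$ is orthogonal to $w$ and lies in the span of $u$ and the coordinate vectors indexed by $I$. Also, $w$ is $2\varepsilon$-spread for $b$.

*Step 3: a union bound.* Partition the unit sphere of $\mathcal H$ into polynomially many classes, so that within a class $I$ is constant and both $b$ and $\|w\|$ vary by at most $\varepsilon$.

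Consider a class containing some $v_0=b_0+w_0\notin A_n(\eta)$. Then $(b_0,\|w_0\|)$ violates (11). Let $W$ consist of all vectors of norm $\|w_0\|$ that are $4\varepsilon$-spread for $b_0$. Rescaling $w$, or using $w_0$ when $w=0$, shows that every vector in the class is within $2\varepsilon$ of $b_0+W$.

For small $\varepsilon$, Step 1 and Lemma 6 give $\mathcal L\ge2\kappa$ on $b_0+W$ w.h.p. Thus $\mathcal L\ge\kappa$ on the whole class, which therefore contains no consistent vector. A union bound over the classes finishes the proof. ∎

### A.4 Proof of Proposition 2

We first show that a small mean-square error can be corrected at every state simultaneously.

**Lemma 7.** *W.h.p., for every $v\in\mathcal H$ and $q\in\mathbb R^{mnk}$ there is $v'\in\mathcal H$ with*

$$\|v'-v\|+\|F(v')-q\|_\infty\le C_*\|F(v)-q\|/\sqrt n.$$

*Proof.* For a fixed unit vector $y$, put $z=\xi^\top y$. Then

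$$\|\Pi z\|^2\ge\sum_{j\le n/2}(z_{2j-1}-z_{2j})^2/2.$$

The terms are i.i.d. and nonnegative, with mean $1$ and bounded second moment. Chernoff's bound for the lower tail gives $\mathbb P(\|\Pi z\|<\sqrt n/2)\le e^{-c_*n}$.

Let $d=\lfloor\kappa n\rfloor$. The $d$-sparse unit vectors have a net of any fixed mesh with at most $\binom{mnk}{d}C_*^d$ points. For small $\kappa$, a union bound and (F1) show that w.h.p. $\|\Pi\xi^\top y\|\ge\sqrt n\|y\|/4$ for all $d$-sparse $y$.

Removing the $d$ largest coordinates of an arbitrary $y$ leaves a vector of norm at most $\|y\|_1/\sqrt d$. Combining this with the sparse bound and (F1) gives

$$\|\Pi\xi^\top y\|+\|y\|_1\ge c_*\sqrt n\,\|y\|\qquad\text{for all }y.$$

The left side is the support function of $\{\xi w+z':w\in\mathcal H,\ \|w\|\le1,\ \|z'\|_\infty\le1\}$. Hence every $z\in\mathbb R^{mnk}$ can be written as $\xi w+z'$, with $w\in\mathcal H$ and $\|w\|+\|z'\|_\infty\le C_*\|z\|/\sqrt n$.

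Apply this to $z=q-F(v)$, and replace $(v,q)$ by $(v+w,q-z')$. By (8), the new residual has norm at most $C_*n^{-1/3}\|z\|\le\|z\|/2$. Iterating and summing the geometric series proves the lemma. ∎

We now prove the proposition. A uniform unit vector in a subspace of dimension at least $n-3$ has sup norm at most $n^{-2/5}$ with probability tending to one. In particular, there is a deterministic unit vector $e\perp\mathbf 1,u$ with $\|e\|_\infty\to0$. Put

$$b=tu+\lambda e,\qquad E=\{\mathbf 1,u,e\}^\perp,\qquad W=\{w\in E:\|w\|\le\sigma,\ \|w\|_\infty\le n^{-1/3}\}.$$

Let $A_n(\eta)$ be the $\eta$-neighborhood of $b+W$ in $\mathcal H$. Lemma 5 gives the stated limit pairs.

As $\rho\downarrow0$, the compact convex sets

$$K_a=\{y:\ y_a\ge y_j+\rho\text{ for all }j\ne a,\ \ \|y\|_\infty\le1/\rho\}$$

increase to the interior of $\mathcal C_a$. By dominated convergence, we may fix $\rho$ so that (6) holds with $K_a$ in place of $\mathcal C_a$.

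Put $K=\prod_iK_{a_i}-\xi b$. Conditionally on $\xi$, apply the convex part of (F3) to

$$\Phi=\min_{w\in E,\ \|w\|\le\sigma}\operatorname{dist}(\Gamma w,K),$$

with $S$ the unit ball and $-\psi$ the support function of $K$. Choosing $w=-\sigma h/\|h\|$ gives

$$\Phi'\le\big(\operatorname{dist}(\sigma g,K)-\sigma\|h\|\big)_+.$$

By (6), Lemma 5 and Chebyshev's inequality, the right side vanishes with probability tending to one. The same is then true of $\Phi$.

When $\Phi=0$, the least-norm $w\in E$ with $\Gamma w\in K$ is unique. Its law is invariant under rotations of $E$, so it belongs to $W$ with probability tending to one. Thus $\mathbb P(M^\Gamma=0)\to1$, where we take $\ell=2$. The choice $w=0$ bounds $M^\Gamma$ in $L^2$, so $\mathbb EM^\Gamma\to0$.

Fix $\kappa>0$. By Lemma 6, w.h.p. there are $w\in W$ and $q\in\prod_iK_{a_i}$ with $\|\xi(b+w)-q\|^2\le\kappa n$. Wherever the expert's action $a$ differs from $a_i$, replace $q_i$ by a point of $K_a$. The sets $K_a$ are bounded, so (8) and (10) give

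$$\|F(b+w)-q\|^2\le C_*\kappa n.$$

Lemma 7 now supplies $v\in\mathcal H$ with

$$\|v-b-w\|+\|F(v)-q\|_\infty\le C_*\sqrt\kappa.$$

Choose $\kappa$ so that the right side is below $\min\{\eta,\rho/2\}$. Then $v\in A_n(\eta)$, and the expert's action is the unique maximizer of $F(v)_i$ for every $i$. Hence $v$ is strictly consistent. ∎
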